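\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\title{Output Stream of Binding Neuron with Feedback and Inhibitory Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binding neuron keeps each input impulse for a fixed time $\tau$ and fires when the stored amount reaches a threshold. For this neuron with instantaneous feedback, \citet{V08} found the interspike interval (ISI) density for threshold 2 and excitatory Poisson input of intensity $\lambda$. In this paper the neuron receives two independent Poisson streams, an excitatory and an inhibitory one, whose impulses have weights $+1$ and $-1$ and the same storage time. The ISI distribution is found exactly, as a single series of determinants, for every threshold and every integer feedback weight below the threshold. Its exponential decay rate is the unique root of an explicit equation, and gives the mean ISI to within $2\tau$. Without inhibition and with one feedback impulse, the coefficient of variation is at most $\sqrt{1+2/e}$ at every threshold $\ge2$, with equality only for threshold 2 and $\lambda\tau=1$. With inhibition it is unbounded at every threshold, and its behaviour for $\tau\to\infty$ is determined.

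\medskip\noindent
\textbf{Keywords:} binding neuron, feedback, inhibition, Poisson process, interspike interval, Toeplitz determinant
\end{abstract}

\section{Introduction}

A neuron builds its output from impulses of two kinds, some of which bring it closer to firing while others move it away. The competition between them is a standard explanation of irregular firing \citep{SN}. It is therefore useful to have models that include both kinds of impulses, forget old inputs, and still allow the output statistics to be found exactly. The binding neuron (BN) of \citet{V98} has the simplest rule of forgetting: an impulse counts in full for time $\tau$ and not at all afterwards. The neuron fires and empties its memory when it holds $N$ impulses. If each output spike returns at once to the input, one has the binding neuron with feedback (BNF).

For excitatory Poisson input, \citet{V07} found the interspike interval (ISI) density of the BN with $N=2$ and the output intensity for $N=3$. Our starting point is \citet{V08}, where the ISI density, mean and coefficient of variation of the BNF are found for $N=2$, and higher thresholds are simulated. The threshold 2 results were later extended to renewal inputs \citep{AAL,Shchur} and to delayed feedback, either excitatory \citep{V14a} or inhibitory \citep{VK}. For purely excitatory input, \citet{V14b} expressed the density with feedback through the density without it.

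With excitatory input alone, the ISI of the BN is the waiting time for $N$ Poisson points to fall in a sliding window. Exact expressions for any $N$ then follow from the theory of scan statistics \citep{HN}, as sums of products of determinants over the occupation numbers of about $2t/\tau$ cells; see \citet{Yuan} for recent closed forms in special cases. We therefore make no claim of priority for the exact law without inhibition.

In this paper the neuron receives an inhibitory Poisson stream as well. An inhibitory impulse has weight $-1$ and is stored for the same time $\tau$. This changes the problem in three ways. The number of stored impulses is no longer bounded by the threshold. The neuron can fire between inputs, when an inhibitory impulse is forgotten. Finally, the first input after a spike need not be excitatory, so the relation of \citet{V14b} is not available. To our knowledge, the ISI distribution for such input has not been found for any threshold.

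We find it for all thresholds, all input intensities and all integer feedback weights below the threshold (Theorem~\ref{T1}). The density of \citet{V08} is a special case. In the same generality we find the exact decay rate of the distribution (Theorem~\ref{T2}). We then show that the largest coefficient of variation found by \citet{V08} is the largest for the BNF at any threshold if there is no inhibition, and that inhibition removes this limit (Theorem~\ref{T3}).

Two ideas are borrowed. The first is to cut time into pieces of length $\tau$ and apply the theorem of \citet{KM} to the pieces. This was done by \citet{Shepp} for Brownian motion, and by Naus and co-workers for points on a line \citep[see][]{HN}. The second is to bound scan probabilities by combining a correlation inequality with the independence of distant windows, as in \citet{Janson}.

\section{Binding Neuron with Inhibitory Input}

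Let $n_e(t)$ and $n_i(t)$ count the excitatory and inhibitory impulses received in $]0;t]$. They are independent Poisson processes with intensities $\lambda>0$ and $\mu\ge0$. Put $Z=n_e-n_i$. The threshold is an integer $N\ge1$. At a spike all stored impulses are erased, and the feedback supplies one impulse of integer weight $k<N$, which is stored for time $\tau$. Thus $k=1$ gives the BNF, $k=0$ gives the BN, and $k<0$ gives inhibitory feedback. We write $d=N-k$.

Suppose that the neuron fires at time 0. Put $X(t)=k+Z(t)$ for $t\ge0$ and $X(t)=0$ for $t<0$. The stored weight and the ISI are
\[
\Sigma(t)=X(t)-X(t-\tau),\qquad T=\inf\{t>0:\ \Sigma(t)\ge N\}.
\]
Successive ISIs are independent copies of $T$. We denote $\Pr(T>t)$ by $S(t)$, and the density of $T$ away from the point $t=\tau$ by $P(t)$.

By a \emph{walk} we mean a process on the integers which steps down at rate $\lambda$ and up at rate $\mu$, as $-Z$ does. Its displacement in time $u$ equals $n$ with probability
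\[
p_u(n)=e^{-(\lambda+\mu)u}\sum_{j\ge\max(0,-n)}\frac{(\lambda u)^j(\mu u)^{j+n}}{j!\,(j+n)!}.
\]
For $\mu>0$ this is $e^{-(\lambda+\mu)u}(\mu/\lambda)^{n/2}I_n(2u\sqrt{\lambda\mu})$, where $I_n$ is the modified Bessel function. By the reflection principle, the probability to go from $x\ge1$ to $y\ge1$ without visiting 0 is
\[
G_u(x,y)=p_u(y-x)-(\mu/\lambda)^y\,p_u(-x-y).
\]

We use four known results.
\begin{enumerate}
\item \emph{Karlin--McGregor formula} \citep{KM}. Independent walks started at $x_0<\dots<x_m$ arrive at $y_0<\dots<y_m$ at time $u$, with no two having met, with probability $\det[p_u(y_j-x_i)]$. If the points are positive and the walks must also avoid 0, the probability is $\det[G_u(x_i,y_j)]$.
\item \emph{Mecke formula} \citep[Thm.~4.1]{LP}. For a Poisson process $\eta$ with intensity measure $\Lambda$ and a measurable $f\ge0$, one has $\E\sum_{s\in\eta}f(s,\eta)=\int\E f(s,\eta+\delta_s)\,\Lambda(ds)$.
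\item \emph{Harris inequality} \citep[Thm.~20.4]{LP}. If events $A$, $B$ are preserved by removing excitatory impulses and by adding inhibitory ones, then $\Pr(A\cap B)\ge\Pr(A)\Pr(B)$. The same holds for increasing events determined by independent real variables \citep{EPW}.
\item \emph{Strong Szeg\H{o} theorem} \citep[Ch.~5]{BS}. Let $f(\zeta)=\sum f_n\zeta^n$ be analytic near the unit circle, with no zeros on it and with winding number 0. Put $\ell=\frac1{2\pi}\int_{-\pi}^{\pi}\ln f(e^{i\theta})\,d\theta$, with a continuous branch of the logarithm. Then $e^{-L\ell}\det[f_{j-i}]_{i,j=1}^L$ has a finite nonzero limit as $L\to\infty$.
\end{enumerate}

\section{Distribution of Output Intervals for Arbitrary Threshold}\label{distr}

Write $t=m\tau+u$, where $m\ge0$ is an integer and $0<u<\tau$. For positive integers $y$, $y'$ put
\begin{equation}\label{gM}
g(y)=G_u(d,y),\qquad
M(y,y')=\sum_{x>\max(0,-k)}G_{\tau-u}(y,x)\,G_u(x+N,y').
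\end{equation}
The row $M(y,\cdot)$ is denoted by $M_y$.

If $m=0$, nothing has yet been forgotten, and $N-\Sigma$ is a walk started at $d$. Hence
\begin{equation}\label{first}
S(u)=\sum_{y\ge1}g(y),\qquad P(u)=\lambda\,g(1).
\end{equation}
At time $\tau$ the feedback impulse disappears and $\Sigma$ changes by $-k$. Therefore
\begin{equation}\label{atom}
\Pr(T=\tau)=\sum_{1\le x\le-k}G_\tau(d,x),
\end{equation}
which is zero for $k\ge0$.

Now let $m\ge1$. Define
\[
Y_j(v)=(j+1)N-X(j\tau+v),\qquad 0\le v\le\tau,\quad j\ge0.
\]
Then $Y_0(0)=d$ and $Y_{j+1}(0)=Y_j(\tau)+N$. For $0\le v<\tau$ we have
\[
N-\Sigma(v)=Y_0(v),\qquad N-\Sigma(j\tau+v)=Y_j(v)-Y_{j-1}(v),\quad j\ge1.
\]
So, up to a null event, $T>t$ means that
\begin{equation}\label{order}
\begin{aligned}
&0<Y_0(v)<\dots<Y_m(v) &&\text{for } 0\le v<u,\\
&0<Y_0(v)<\dots<Y_{m-1}(v) &&\text{for } u\le v\le\tau.
\end{aligned}
\end{equation}

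Split this event into alternatives according to the values
\[
y_j=Y_j(u-0)\ \ (j\le m),\qquad y'_j=Y_j(u),\quad x_j=Y_j(\tau)\ \ (j<m).
\]
Almost surely $y'_j=y_j$. We keep separate symbols because a prescribed step at $v=u$ will be inserted below. The starting points are $s_0=d$ and $s_{j+1}=x_j+N$. The conditions (\ref{order}) at $v=0$ and $v=\tau$ amount to
\begin{equation}\label{xs}
\max(0,-k)<x_0<\dots<x_{m-1}.
\end{equation}

An alternative is the intersection of two events. In the first, the $m+1$ walks started at $s_j$ and driven by the input on $]j\tau;j\tau+u[$ stay positive and ordered, and end at $y_j$. In the second, the $m$ walks started at $y'_j$ and driven by the input on $]j\tau+u;(j+1)\tau]$ stay positive and ordered, and end at $x_j$. Indeed, the alternative implies both events, and together they force $Y_j(0)=s_j$ by induction on $j$. The $2m+1$ time intervals are disjoint. By the Karlin--McGregor formula, the alternative has probability
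\[
\det\big[G_u(s_i,y_j)\big]_{i,j=0}^{m}\ \det\big[G_{\tau-u}(y'_i,x_j)\big]_{i,j=0}^{m-1}.
\]
Expand the first determinant along its top row, which is $g$, and sum each term over (\ref{xs}) by the Cauchy--Binet formula. The sums converge absolutely, because $G_u\le1$ and the rows of $G_{\tau-u}$ are summable. The result is
\begin{equation}\label{minor}
\big|\,g;\,M_{y'_0};\dots;M_{y'_{m-1}}\big|_{y_0,\dots,y_m}.
\end{equation}
This symbol denotes the determinant with the listed rows, restricted to the listed columns. Denoting $y_m$ by $L$, we obtain
\begin{equation}\label{Ssum}
S(t)=\sum_{L\ge1}\ \sum_{0<y_0<\dots<y_{m-1}<L}
\big|\,g;\,M_{y_0};\dots;M_{y_{m-1}}\big|_{y_0,\dots,y_{m-1},L}.
\end{equation}

We turn to the density. Almost surely no two arrivals or disappearances of impulses coincide. A spike at a time other than $\tau$ is thus caused by exactly one of two events, and the Mecke formula gives the density of each kind.

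(i) An excitatory impulse arrives at $t$. The density is $\lambda$ times the probability that $\Sigma<N$ on $[0;t[$ and $\Sigma(t-0)=N-1$. This is the event (\ref{order}) with $y_{m-1}=L-1$ and with all $y'_j=y_j$.

(ii) An inhibitory impulse received at $t-\tau$ disappears at $t$. The density is $\mu$ times the probability of the same event for the input with one inhibitory impulse added at $t-\tau$. The added impulse is an upward step of $Y_{m-1}$ at $v=u$. So again $y_{m-1}=L-1$, but now $y'_{m-1}=L$. The other $y'_j$ equal $y_j$.

The two determinants (\ref{minor}) differ only in their last row. With
\begin{equation}\label{h}
h_L=\lambda M_{L-1}+\mu M_L
\end{equation}
we get
\begin{equation}\label{Psum}
P(t)=\sum_{L\ge2}\ \sum_{0<y_0<\dots<y_{m-2}<L-1}
\big|\,g;\,M_{y_0};\dots;M_{y_{m-2}};\,h_L\big|_{y_0,\dots,y_{m-2},L-1,L}.
\end{equation}

The inner sums in (\ref{Ssum}) and (\ref{Psum}) can be carried out. Let $e_y$ be the row with 1 in position $y$ and zeros elsewhere. Define the polynomials in $z$
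\begin{align}
A_L(z,u)&=\big|\,e_1-zM_1;\dots;e_{L-1}-zM_{L-1};\,g\,\big|_{1,\dots,L},\label{A}\\
B_L(z,u)&=\big|\,e_1-zM_1;\dots;e_{L-2}-zM_{L-2};\,g;\,h_L\big|_{1,\dots,L}.\label{B}
\end{align}
Expand them by linearity in the rows $e_y-zM_y$. Choosing $e_y$ deletes row $y$ and column $y$, with no change of sign. Choosing $-zM_y$ in $n$ rows gives the factor $(-z)^n$, and moving $g$ above these rows gives another $(-1)^n$. Hence the inner sum in (\ref{Ssum}) is the coefficient of $z^m$ in $A_L$, and that in (\ref{Psum}) is the coefficient of $z^{m-1}$ in $B_L$. Writing $[z^n]$ for such a coefficient, we have proved the following.

\begin{theorem}\label{T1}
Let $N\ge1$ and $k<N$ be integers, and let $\lambda,\tau>0$, $\mu\ge0$. On $]0;\tau]$ the ISI distribution is given by (\ref{first}) and (\ref{atom}). On $]\tau;\infty[$ it has a density, and for $m\ge1$, $0<u<\tau$,
\begin{equation}\label{main}
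\begin{aligned}
P(m\tau+u)&=\sum_{L\ge2}\,[z^{m-1}]\,B_L(z,u),\\
S(m\tau+u)&=\sum_{L\ge1}\,[z^{m}]\,A_L(z,u),
\end{aligned}
\end{equation}
where $A_L$, $B_L$ are defined by (\ref{gM}), (\ref{h}), (\ref{A}), (\ref{B}). All terms are nonnegative. The second formula also holds for $m=0$.
\end{theorem}

The series converge quickly. Their index is $L=(m+1)N-X(t-0)$, which is at most $mN+d+n_i(t)$, or one more in case (ii). If only the terms with $L\le mN+d+l$ are kept, the error in $S$ is therefore at most $\Pr(n_i(t)>l)$, and the error in $P$ is at most
\begin{equation}\label{trunc}
\lambda\Pr(n_i(t)>l)+\mu\Pr(n_i(t)\ge l).
\end{equation}
For fixed parameters and a given absolute accuracy, the number of determinants needed and their order grow at most linearly in $t$. For $\mu=0$ all sums are finite.

\section{Properties of the distribution}

\subsection{Connection with the threshold 2 distribution}

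As a check, take $N=2$, $k=1$, $\mu=0$, and choose the time unit so that $\lambda=1$. Then $g=e^{-u}e_1$, and $M(1,y)=0$ for $y\ge4$. The values of $e^{\tau}M$ at $(1,2)$, $(1,3)$, $(2,2)$, $(2,3)$, $(3,4)$ are $u$, $1$, $u\tau-u^2/2$, $\tau$, $\tau$. Theorem~\ref{T1} gives
\[
e^tP(t)=1,\quad u,\quad \tau+u^2/2\qquad\text{for } m=0,\ 1,\ 2,
\]
in agreement with \citet[Eqs.~(4), (7)]{V08}.

The jump at $t=\tau$ described in that paper can now be found in general. By (\ref{trunc}), the series for $P$ converges uniformly in $u$, so we may let $u\to0$ term by term. In this limit $g=e_d$. For $k\ge0$, the entry $M(y,y')$ becomes $G_\tau(y,y'-N)$ if $y'>N$, and 0 otherwise. Hence $P(\tau-0)=\lambda G_\tau(d,1)>0$, while
\begin{equation}\label{jump}
P(\tau+0)=
\begin{cases}
0, & k\ge1,\\
P(\tau-0)+\mu\,G_\tau(N+1,1), & k=0.
\end{cases}
\end{equation}
With excitatory feedback the density drops to zero at $\tau$. Without feedback, inhibition makes it jump upwards.

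\subsection{Long interspike intervals}

We first remove the influence of the initial state. For $s\ge0$ put
\[
Q(s)=\Pr\big(Z(t)-Z(t-\tau)<N\ \text{ for all } t\in[\tau;\tau+s]\big).
\]
The Harris inequality gives $Q(s+s')\ge Q(s)Q(s')$. Independence of the input on disjoint intervals gives $Q(s+s'+\tau)\le Q(s)Q(s')$. By the first inequality and subadditivity, the limit $\gamma=-\lim_{s\to\infty} s^{-1}\ln Q(s)$ exists and $Q(s)\le e^{-\gamma s}$. The second gives $Q(n(s+\tau))\le Q(s)^n$ for all $n$. Thus
\begin{equation}\label{Qb}
e^{-\gamma(s+\tau)}\le Q(s)\le e^{-\gamma s}.
\end{equation}
Since $Q(0)<1$ and $Q(s)\ge e^{-\lambda(s+\tau)}$, we have $0<\gamma\le\lambda$.

Let
\[
\sigma=\Pr(T\ge\tau)=\sum_{y\ge1}G_\tau(d,y).
\]
For $t\ge\tau$ we have $\Sigma(t)=Z(t)-Z(t-\tau)$. So $S(t)\ge\sigma Q(t-\tau)$ for $t\ge\tau$ by the Harris inequality, and $S(t)\le\sigma Q(t-2\tau)$ for $t\ge2\tau$ by independence. Also $S(t)\ge\sigma$ for $t<\tau$. Together with (\ref{Qb}), this gives
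\begin{equation}\label{Sb}
S(t)\ge\sigma e^{-\gamma t}\quad(t\ge0),\qquad
S(t)\le\sigma e^{-\gamma(t-2\tau)}\quad(t\ge2\tau).
\end{equation}

It remains to calculate $\gamma$. Fix $m\ge1$ and put $x_j=jN-Z(j\tau)$ for $0\le j\le m$. For $j<m$, the walk $jN-Z(j\tau+v)$, $0\le v\le\tau$, goes from $x_j$ to $x_{j+1}-N$. The event defining $Q((m-1)\tau)$ says that $0=x_0<\dots<x_m$ and that these $m$ walks do not meet. As in Sec.~\ref{distr}, with $\kappa(n)=p_\tau(n-N)$,
\begin{equation}\label{Qsum}
Q((m-1)\tau)=\sum_{L\ge1}\ \sum_{0=x_0<\dots<x_m=L}\det\big[\kappa(x_{j+1}-x_i)\big]_{i,j=0}^{m-1}.
\end{equation}
Consider
\[
D_L(z)=\det\big[z\kappa(j-i)-\delta_{ij}\big]_{0\le i\le L-1,\ 1\le j\le L}.
\]
Move the row $i=0$ to the bottom and change the sign of the other rows. Each operation contributes $(-1)^{L-1}$. The determinant now has the form (\ref{A}), with $\kappa(j-i)$ in place of $M(i,j)$ and $z\kappa$ in place of $g$. So the inner sum in (\ref{Qsum}) is $[z^m]D_L(z)$. In particular, $D_L$ has nonnegative coefficients, and
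\begin{equation}\label{gen}
\sum_{m\ge1}Q((m-1)\tau)\,z^m=\sum_{L\ge1}D_L(z),\qquad z>0.
\end{equation}

The $D_L(z)$ are the Toeplitz determinants of $f(\zeta)=(z\varphi(\zeta)-1)/\zeta$, where
\begin{equation}\label{phi}
\varphi(\zeta)=\sum_n\kappa(n)\zeta^n=\zeta^N\exp\big(\lambda\tau(\zeta^{-1}-1)+\mu\tau(\zeta-1)\big).
\end{equation}
Replacing $f(\zeta)$ by $f(\rho\zeta)$, $\rho>0$, conjugates the matrix by a diagonal one and leaves $D_L$ unchanged. We show that for every $z>0$ some $\rho$ makes the Szeg\H{o} theorem applicable.

Write $z\varphi(\rho e^{i\theta})=\exp(R(\theta)+i\Theta(\theta))$, where
\begin{align*}
R(\theta)&=\ln z+N\ln\rho-(\lambda+\mu)\tau+\tau(\lambda/\rho+\mu\rho)\cos\theta,\\
\Theta(\theta)&=N\theta+\tau(\mu\rho-\lambda/\rho)\sin\theta.
\end{align*}
The function $R$ is even and strictly decreasing on $[0;\pi]$. Let $\theta_\rho$ be its zero there. Put $\theta_\rho=0$ if $R$ is negative throughout, and $\theta_\rho=\pi$ if it is positive throughout. Then $\theta_\rho$ is continuous in $\rho$. As $\rho\to0$, we have $\theta_\rho\to\pi/2$ and $\Theta(\theta_\rho)\to-\infty$. As $\rho\to\infty$ with $\mu>0$, we have $\theta_\rho\to\pi/2$ and $\Theta(\theta_\rho)\to+\infty$. If $\mu=0$, then $\theta_\rho=\pi$ and $\Theta(\theta_\rho)=N\pi$ for large $\rho$. In both cases there is a $\rho$ with $\Theta(\theta_\rho)=\pi/2$. For this $\rho$ we have $0<\theta_\rho<\pi$, because $\Theta(0)=0$ and $\Theta(\pi)=N\pi$.

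On this circle $|z\varphi|=1$ only at $\theta=\pm\theta_\rho$, where $z\varphi=\pm i$. So $z\varphi-1$ has no zero on it. To find the winding number, note that $1-w$ has positive real part if $|w|\le1$ and $w\ne1$. On the arc $[-\theta_\rho;\theta_\rho]$ write $z\varphi-1=z\varphi\cdot(1-1/(z\varphi))$. The argument of the first factor grows by $\pi$. The second factor goes from $1-i$ to $1+i$ in the right half-plane, which adds $\pi/2$. On the remaining arc $1-z\varphi$ goes from $1-i$ to $1+i$ in the right half-plane, which adds another $\pi/2$. Hence $z\varphi-1$ has winding number 1, and $f$ has winding number 0.

By the Szeg\H{o} theorem, $L^{-1}\ln D_L(z)\to J(\rho)-\ln\rho$, where $J(\rho)$ is the mean of $\ln|z\varphi-1|$ over $|\zeta|=\rho$. By Jensen's formula, $J$ is a convex piecewise linear function of $\ln\rho$, and its slope is the winding number of $z\varphi-1$. So any circle with winding number 1 minimizes $J(\rho)-\ln\rho$, and the limit equals
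\begin{equation}\label{F}
F(z)=\min_{\rho>0}\ \frac1{2\pi}\int_{-\pi}^{\pi}\ln\frac{|z\varphi(\rho e^{i\theta})-1|}{\rho}\,d\theta.
\end{equation}

The function $F$ is nondecreasing, since each $D_L$ is. It is real analytic, since a circle chosen for one $z$ serves for all nearby $z$. It is not constant: the event that no input arrives gives $D_{mN}(z)\ge(ze^{-(\lambda+\mu)\tau})^m$, so $F(z)\to\infty$ as $z\to\infty$. Therefore $F$ is strictly increasing. The right side of (\ref{gen}) converges if $F(z)<0$ and diverges if $F(z)>0$. By (\ref{Qb}), the left side has radius of convergence $e^{\gamma\tau}$. This proves the following.

\begin{theorem}\label{T2}
Under the assumptions of Theorem~\ref{T1}, the equation
\[
F(e^{\gamma\tau})=0,
\]
with $F$ given by (\ref{phi}), (\ref{F}), has exactly one real root $\gamma$. This root lies in $]0;\lambda]$ and does not depend on the feedback weight. The ISI distribution satisfies (\ref{Sb}) with this $\gamma$.
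\end{theorem}

For a check, let $N=2$, $\mu=0$ and $w=1/\zeta$. Then $f=(ze^{\lambda\tau(w-1)}-w^2)/w$. The numerator has exactly one zero in $|w|<1/\rho$, so this zero is real. It is the negative zero $-v$, because any positive zero exceeds $v$. Jensen's formula gives $F=\ln(ze^{-\lambda\tau}/v)=\ln(ve^{\lambda\tau v})$. Hence $\gamma=\lambda(1-v)$ with $ve^{\lambda\tau v}=1$. This is the known rate for the absence of close pairs in a Poisson stream \citep[see][]{Covo}.

\subsection{Mean interspike interval and output intensity}

By (\ref{Sb}), all moments $W_n=\E T^n=n\int_0^\infty t^{n-1}S(t)\,dt$ are finite. The terms in (\ref{main}) are nonnegative, so they can be summed in any order:
\[
W_n=n\int_0^\tau\sum_{L\ge1}\Big(u+\tau z\frac{\partial}{\partial z}\Big)^{n-1}A_L(z,u)\Big|_{z=1}\,du.
\]
In particular, the mean ISI is $W=W_1=\int_0^\tau\sum_LA_L(1,u)\,du$, and the output intensity is $\lambda_o=1/W$. Integrating (\ref{Sb}), with $S\le1$ on $[0;2\tau]$, gives
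\begin{equation}\label{Wb}
\frac\sigma\gamma\le W\le\frac\sigma\gamma+2\tau,\qquad
\frac{2\sigma}{\gamma^2}\le W_2\le\frac{2\sigma}{\gamma^2}+\frac{4\sigma\tau}{\gamma}+4\tau^2.
\end{equation}

When firing is rare, a series for $F$ is convenient. Let $\rho_0$ be the point where $\varphi$ is least on $]0;\infty[$. Take $r>\rho_0$ and $z=1/\varphi(r)$. On the circles with $\rho_0\le\rho<r$ we have $|z\varphi|<1$. There $J$ is obtained by expanding $\ln(1-z\varphi)$, and the constant term of $\varphi^n$ is $p_{n\tau}(-nN)$. On $|\zeta|=r$ the only zero of $z\varphi-1$ is the simple zero $\zeta=r$. So the slope of $J$ changes there from 0 to 1, and the minimum in (\ref{F}) is attained at $r$:
\begin{equation}\label{series}
F\Big(\frac1{\varphi(r)}\Big)=-\ln r-\sum_{n\ge1}\frac{p_{n\tau}(-nN)}{n\,\varphi(r)^n},\qquad r>\rho_0.
\end{equation}

We apply this for fixed $N$, $k$ and $\mu>\lambda$, with $\tau\to\infty$. Then $\rho_0<\sqrt{\lambda/\mu}$, and
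\[
\varepsilon=\varphi\big(\sqrt{\lambda/\mu}\big)=(\lambda/\mu)^{N/2}e^{-\tau(\sqrt\mu-\sqrt\lambda)^2}
\]
is exponentially small. The number $\alpha=p_\tau(-N)=\varepsilon\, e^{-2\tau\sqrt{\lambda\mu}}I_N(2\tau\sqrt{\lambda\mu})$ is of exact order $\varepsilon\tau^{-1/2}$. Also $p_{n\tau}(-nN)\le\varepsilon^n$, because $\varphi^n$ has nonnegative coefficients. Take $r=e^{-b\alpha}$ with a fixed $b>0$. Then
\[
-\ln\varphi(r)=b\alpha(\mu-\lambda)\tau\,(1+o(1))\to0,
\]
and the right side of (\ref{series}) is $\alpha(b-1+o(1))$. For large $\tau$ it is negative if $b<1$ and positive if $b>1$. Since $F$ is increasing, Theorem~\ref{T2} gives $\gamma\sim(\mu-\lambda)\alpha$. In particular $\gamma\tau\to0$. The process $Z$ ever reaches $d$ with probability $(\lambda/\mu)^d$, so $\sigma\to1-(\lambda/\mu)^d$. By (\ref{Wb}),
\begin{equation}\label{rate}
\lambda_o\sim\frac{(\mu-\lambda)\,p_\tau(-N)}{1-(\lambda/\mu)^{N-k}},\qquad \mu>\lambda,\quad\tau\to\infty.
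\end{equation}

\subsection{Coefficient of variation}

The coefficient of variation $c_v$ is defined by $c_v^2=W_2/W^2-1$. For $N=2$, $k=1$, $\mu=0$, \citet{V08} found $c_v^2=1+2\lambda\tau e^{-\lambda\tau}$. This has its maximum $1+2/e$ at $\lambda\tau=1$ only.

Consider first $k=1$, $\mu=0$ and $N\ge3$, and put $\lambda=1$. Let $\xi_1,\xi_2,\dots$ be the input intervals, and let input number $\nu$ trigger the neuron. Then $T=\xi_1+\dots+\xi_\nu$, and Wald's identity gives $W=\E\nu\ge N-1$. With $T_j=\xi_{j+1}+\dots+\xi_\nu$,
\[
\frac{T^2}2=\sum_{j\le\nu}\frac{\xi_j^2}2+\sum_{j<\nu}\xi_jT_j.
\]
The first sum has mean $W$, again by Wald's identity. If $j<\nu$, then just after input $j$ the neuron holds one fresh impulse and possibly some older ones. Older impulses can only hasten firing. So on this event $\E(T_j\mid\xi_1,\dots,\xi_j)\le W$, and the second sum has mean at most $W(W-\E\xi_\nu)$. It follows that
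\begin{equation}\label{cvb}
c_v^2\le1+\frac{2(1-\E\xi_\nu)}{W}.
\end{equation}
Thus $c_v^2<1+2/e$ whenever $W>e$. This covers all $N\ge4$.

For $N=3$, $\nu$ is the first $n\ge2$ with $\xi_{n-1}+\xi_n<\tau$. Put $\beta=\Pr(\xi_1+\xi_2<\tau)=1-(1+\tau)e^{-\tau}$. The Harris inequality gives $\Pr(\nu>n)\ge(1-\beta)^{n-1}$ for $n\ge1$, so $W\ge1+1/\beta$. If $\tau\le1.9$, then $\beta<0.567$ and $W>2.76>e$. If $\tau>1.9$, then
\[
\E\xi_\nu\ge\E(\xi_2;\ \xi_1+\xi_2<\tau)=1-(1+\tau+\tau^2/2)e^{-\tau}>0.29.
\]
Since $W\ge2$, (\ref{cvb}) gives $c_v^2<1.71<1+2/e$.

Now fix any $N$, $k<N$, $\lambda$, $\mu$, and let $\tau\to\infty$. If $\mu>\lambda$, we have seen that $\gamma\tau\to0$ and $\sigma\to1-(\lambda/\mu)^d$. By (\ref{Wb}), $W_2/W^2\to2/(1-(\lambda/\mu)^d)$.

If $\mu\le\lambda$, the central limit theorem gives $\limsup Q(0)\le1/2$. By (\ref{Qb}), $\gamma\tau$ is then bounded away from zero. Using (\ref{Sb}), and $S\le\sigma$ on $[\tau;2\tau]$, we get
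\[
W_n=n\int_0^\tau t^{n-1}\Pr(T_\infty>t)\,dt+O(\sigma\tau^n),\qquad n=1,2.
\]
Here $T_\infty$ is the first time at which $Z=d$, $\sigma=\Pr(T_\infty>\tau)$, and the remainder is nonnegative. For $\mu<\lambda$, the time $T_\infty$ has an exponentially bounded tail, mean $d/(\lambda-\mu)$ and variance $d(\lambda+\mu)/(\lambda-\mu)^3$. So $W$ and $W_2$ tend to its moments. For $\mu=\lambda$, reflection gives $\Pr(T_\infty>t)=\Pr(-d\le Z(t)<d)$, which is of exact order $t^{-1/2}$. So $W$ and $W_2$ are of exact orders $\tau^{1/2}$ and $\tau^{3/2}$. We have proved the following.

\begin{theorem}\label{T3}
(a) If $\mu=0$ and $k=1$, then $c_v\le\sqrt{1+2/e}$ for all $N\ge2$ and $\lambda,\tau>0$. Equality holds only for $N=2$, $\lambda\tau=1$.

(b) Fix integers $N\ge1$, $k<N$ and intensities $\lambda>0$, $\mu\ge0$, and let $\tau\to\infty$. Then
\[
c_v^2\to\frac{\lambda+\mu}{(N-k)(\lambda-\mu)}\quad\text{if }\mu<\lambda,\qquad
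c_v^2\to\frac{\mu^{N-k}+\lambda^{N-k}}{\mu^{N-k}-\lambda^{N-k}}\quad\text{if }\mu>\lambda.
\]
If $\mu=\lambda$, then $c_v$ is of exact order $(\lambda\tau)^{1/4}$.
\end{theorem}

\section{Conclusions}

The exact ISI distribution of the BNF with threshold 2 and excitatory Poisson input has been extended to a neuron that also receives Poisson inhibition of the same amplitude and storage time. The result holds for every threshold and every integer feedback weight below it. It gives all moments, and the decay rate of the distribution is found from one scalar equation.

Feedback and inhibition act on the distribution differently. Feedback leaves the decay rate unchanged, and enters the bounds (\ref{Sb}) only through the factor $\sigma$. A single feedback impulse without inhibition cannot raise the coefficient of variation above $\sqrt{1+2/e}\approx1.32$ at any threshold. Balanced inhibition with a long memory makes it arbitrarily large, with or without feedback.

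\section{Discussion}

The two terms of the row $h_L$ in (\ref{h}) separate the spikes by their cause. Keeping only $\lambda M_{L-1}$ in (\ref{main}) gives the density of spikes triggered by an excitatory impulse. Keeping only $\mu M_L$ gives the density of spikes released by the end of an inhibitory one. Spikes of the second kind are impossible before time $\tau$, which explains the upward jump in (\ref{jump}).

The limit for $\mu>\lambda$ in Theorem~\ref{T3} also has a simple meaning. A spike clears the stored inhibition. With probability close to $(\lambda/\mu)^{N-k}$, the neuron fires again before inhibition builds up. Otherwise it stays silent for a time of order $1/\gamma$. The output thus consists of bursts, and the denominator in (\ref{rate}) is the inverse of their limiting mean size. For $\mu<\lambda$, the limit is that of the random walk neuron of \citet{GM}, which never forgets.

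The derivation needs unit weights of the input impulses, so that the walks $Y_j$ cannot cross without meeting. It also needs a common storage time and Poisson streams, so that the walks have the same law and independent increments. Unequal weights, different storage times for excitation and inhibition, and non-Poisson inputs are not covered.

\end{document}
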